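\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}

\title{Bayes Risk Consistency for Relevance Vector Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relevance vector classifier gives every training point its own prior
variance and fits all of these variances to the labels. It has been in use for
twenty-five years, but we know of no proof that it is consistent. We give one
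for the Gaussian kernel with any fixed bandwidth, any design density on a cube
and any law of the labels. The variances are unrestricted. The result covers
every stationary point of the evidence, or of its variational bound, that is no
worse than the empty model. For noisy labels and a bounded density in dimension
$d$, every such local optimum of the variational bound keeps
$O(n^{d/(d+1)}\log^d n)$ of the $n$ kernels. Both conclusions also hold for the
original Laplace scheme as long as its training error stays away from zero.
\end{abstract}

\section{Introduction}

Kernel classifiers are used in most fields where labelled data are collected.
They are judged by their error rate, by the quality of the class probabilities
they report, and by the number of kernels that must be evaluated at a new
point. For the support vector machine, the first and the last of these are well
understood. \citet{Steinwart2002} proved that its error rate converges to the
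Bayes risk. \citet{Steinwart2003} showed that, with the Gaussian kernel and
suitable regularization, the fraction of support vectors converges to twice the
Bayes risk. On noisy data the machine therefore stores a fixed share of the
sample.

\citet{Tipping2001} proposed the relevance vector machine (RVM) as a sparser,
probabilistic alternative. It places a kernel at each training point and gives
each weight a centered normal prior with its own variance. The variances are
chosen to maximize the marginal likelihood, or evidence. In classification the
evidence has no closed form. Tipping, following \citet{MacKay1992}, used a
Laplace approximation, and \citet{BishopTipping2000} used the bound of
\citet{JaakkolaJordan2000}. In experiments most of the variances become zero,
and the accuracy is comparable to that of the support vector machine.

The existing theory does not explain these findings. \citet{FaulTipping2002}
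and \citet{WipfRao2004} studied the stationary points of the evidence in
Gaussian linear models, and \citet{XiaoSlock2026} described them for large
designs with independent Gaussian entries. \citet{DixitRoy2021} showed that the
flat hyperprior of the RVM leads to an improper posterior. The general theory
of marginal likelihood estimates in \citet{RousseauSzabo2017} needs control of
the entropy of the set of hyperparameters. The RVM has as many hyperparameters
as observations, and its kernels can reproduce any labelling of the sample. Our
aim is to prove that the classifier is nevertheless consistent and sparse.

Classification presents a difficulty that is absent under Gaussian noise. There
the evidence tends to zero when all variances are multiplied by a large
constant. Here it tends to an orthant probability, which is in general positive.
The evidence thus puts no bound on the scale of the prior, and its supremum need
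not be attained. Our arguments are therefore free of scale. We show that,
whatever the variances, a draw from the prior is very unlikely to be small on a
large set, where ``small'' is measured against the error of approximating the
draw by a few kernels.

The results fall into two groups. The first makes no assumption on the labels.
It contains a generalization inequality that holds for all variances at once and
remains informative when the Kullback--Leibler divergence between posterior and
prior is much larger than $n$. Consistency follows from it. The second group
concerns labels with positive Bayes risk. It contains an oracle inequality in
which fitting all the variances costs only a power of $\log n$, a bound on the
number of relevance vectors, and rates of convergence.

Section 2 describes the model and the three ways of fitting it. Section 3 treats
arbitrary labels and Section 4 treats noisy labels. Section 5 discusses related
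results and states what is left open.

\section{Kernel Classification Model and Its Evidence}

\subsection{Classification Model Based on the Gaussian Kernel}

Let $Z_i=(X_i,Y_i)$, $i=1,2,\ldots$, be independent with common law $P$, where
$X_i\in\R^d$ has law $\mu$ and $Y_i\in\{-1,1\}$ has conditional probabilities
$p_0(y|x)$. We observe the first $n$ pairs. Fix $\theta>0$ and put
\[
\phi_0=1,\qquad \phi_j(x)=\exp(-\|x-X_j\|^2/\theta)\quad(1\le j\le n),\qquad
f_w=\sum_{j=0}^n w_j\phi_j .
\]
The model gives the label $y$ probability $\sigma(yf_w(x))$, where
$\sigma(t)=1/(1+e^{-t})$. The training losses of a function $f$ and of the truth
are
\[
\Ls(f)=-\sum_{i=1}^n\log\sigma(Y_if(X_i)),\qquad
\Ls_0=-\sum_{i=1}^n\log p_0(Y_i|X_i).
\]
The prior on $w$ is $\Pi_\gamma=N(0,\Gamma)$, with
$\Gamma=\mathrm{diag}(\gamma)$ and $\gamma\in[0,\infty)^{n+1}$. The point $X_j$
is a \emph{relevance vector} if $\gamma_j>0$.

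\subsection{Three Ways of Fitting the Variances}

Given a working loss $\Lambda(w)$, let
\begin{equation}\label{F}
F=-\log\int e^{-\Lambda}\,d\Pi_\gamma,\qquad dq=e^{F-\Lambda}\,d\Pi_\gamma,
\qquad\text{so that}\qquad F=E_q\Lambda+\KL(q\,\|\,\Pi_\gamma).
\end{equation}
The last expression can only increase if $q$ is replaced by another
distribution. We call $\gamma$ \emph{stationary} if, with $\Lambda$ held fixed,
\begin{equation}\label{kkt}
\partial F/\partial\gamma_j\ge0\quad\text{and}\quad
\gamma_j\,\partial F/\partial\gamma_j=0\qquad(0\le j\le n).
\end{equation}

\noindent\textbf{Exact fit.} Here $\Lambda(w)=\Ls(f_w)$. Then $e^{-F}$ is the
evidence and $q$ is the posterior.

\medskip\noindent\textbf{Variational fit.} Write
$-\log\sigma(yt)=\chi(t)-yt/2$, where $\chi(t)=\log(2\cosh(t/2))$. The function
$\chi$ is convex in $t$ and strictly concave in $t^2$. For $\zeta_i\ge0$ put
$W_i=\chi'(\zeta_i)/\zeta_i$, with $W_i=1/4$ at $\zeta_i=0$, and
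\[
\Lambda(w)=\sum_{i=1}^n\Big[\chi(\zeta_i)+\frac{W_i}{2}\big(f_w(X_i)^2-\zeta_i^2\big)
-\frac{Y_if_w(X_i)}{2}\Big]\ \ge\ \Ls(f_w).
\]
Now $F$ is minimized over $(\gamma,\zeta)$. For a given $q$, the unique
minimizer of $E_q\Lambda$ is $\zeta_i^2=E_qf_w(X_i)^2$. A stationary fit
satisfies this equation as well as \eqref{kkt}. This is the method of
\citet{BishopTipping2000} with point estimates of the variances.

\medskip\noindent\textbf{Laplace fit.} Let $\hat w$ be the mode of the exact
posterior and $\hat f=f_{\hat w}$. Here $\Lambda$ is the second order Taylor
polynomial of $\Ls(f_w)$ at $\hat w$, with weights
$W_i=\sigma(\hat f(X_i))\sigma(-\hat f(X_i))$. Then $q$ is normal with mean
$\hat w$, and $e^{-F}$ is the Laplace approximation of the evidence. Condition
\eqref{kkt} says that $\gamma$ is a fixed point of the updates of
\citet{Tipping2001}, and that the algorithm of \citet{TippingFaul2003} would add
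no further kernel.

\medskip
In all three cases the empty model $\gamma=0$ achieves $F=n\log2$. We call a fit
\emph{admissible} if it is stationary and $F\le n$. An exact or variational fit
with $F\le\inf F+1$ is also called admissible, whether or not it is stationary.
Since $E_q\Lambda\ge0$, admissible fits have $\KL(q\|\Pi_\gamma)\le F\le n$ for
$n\ge4$. A stationary fit is \emph{stable} if $\gamma$ is a local minimizer of
$F$ with $\Lambda$ held fixed.

\subsection{Notations}

We write $\KL=\KL(q\|\Pi_\gamma)$, and $f=f_w$ inside $E_q$. Accuracy is
measured by
\[
h^2(f)=\int\sum_{y=\pm1}\Big(\sqrt{\sigma(yf(x))}-\sqrt{p_0(y|x)}\Big)^2d\mu(x)\le2 .
\]
Let $\X=[0,1]^d$ and $r=2/\theta$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are
the $\ell_2$ and $\ell_1$ norms, and $\|\cdot\|_\infty$ is the supremum over
$\X$. The empirical measure of the $X_i$ is $\mu_n$. The class $\G_k$ consists
of all linear combinations of $\phi_0$ and at most $k$ of
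$\phi_1,\ldots,\phi_n$. For $w$ in the support of $\Pi_\gamma$ we put
$\xi_j=w_j/\sqrt{\gamma_j}$, with $0/0=0$. We use repeatedly the inequality
\begin{equation}\label{dv}
E_qG\le\KL+\log\int e^G\,d\Pi_\gamma .
\end{equation}
Taking $G=\|\xi\|^2/4$, for which the integral is at most $2^{(n+1)/2}$, gives
\begin{equation}\label{xi}
E_q\|\xi\|^2\le4\KL+2n .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.
In Section 3 they depend only on $d$ and $\theta$. In Section 4 they may also
depend on $P$ and on the number $\delta$ introduced below. Throughout, $n$ is
large enough, with a threshold that does not depend on $\gamma$ or $q$.

\section{Relevance Vector Classifier with Arbitrary Labels}

In this section nothing is assumed about $p_0$. We first list the conditions on
the design.

\medskip\noindent\textbf{Regularity conditions:}\\
\textbf{(A1)} $\mu(\X)=1$.\\
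\textbf{(A2)} $\mu$ has a Lebesgue density.

\medskip\noindent
Let $\omega(t)=\sup\{\mu(A):\Leb(A)\le t\}$. Under (A1) and (A2), $\omega$ is the
integral of the decreasing rearrangement of the density. Hence it is concave,
$\omega(t)\ge\min(t,1)$, and $\omega(t)\to0$ as $t\to0$.

\begin{theorem}\label{t1}
Assume (A1) and (A2). There is a constant $C_0$ such that, with probability at
least $1-Cn^{-2}$, for every $\gamma$, every distribution $q$ with
$\KL<\infty$ and every integer $k$ with $C_0\log^dn\le k\le n$,
\[
\frac n2E_qh^2(f)\le E_q\Ls(f)-\Ls_0+Ck\log^2n
+6n\,\omega\Big(C\,\frac{\KL+1}{k^{1+1/d}}\Big).
\]
\end{theorem}

\begin{remark}
The usual PAC-Bayes bounds \citep{McAllester1999,Seeger2002} need a prior that
is fixed before the labels are seen, and they are informative when $\KL=o(n)$.
In Theorem \ref{t1} the variances may depend on the labels in any way, and the
last two terms can be made $o(n)$ whenever $\KL=o((n/\log^2n)^{1+1/d})$. Remark
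\ref{sharp} shows that the exponent $1+1/d$ cannot be improved.
\end{remark}

The proof uses four lemmas. The first two are statements about the prior and
hold for any centers in $\X$. Define
\[
\psi(x)=e^{\|x\|^2/\theta}\big(\sqrt{\gamma_j}\,\phi_j(x)\big)_{j=1}^n
=\big(\sqrt{\gamma_j}\,e^{-\|X_j\|^2/\theta}e^{rX_j\cdot x}\big)_{j=1}^n .
\]
With $\xi_*=(\xi_1,\ldots,\xi_n)$ we have
$f_w(x)=w_0+e^{-\|x\|^2/\theta}\,\xi_*\cdot\psi(x)$. Let
\[
e_k=\min_{\dim H\le k}\ \max_{x\in\X}\ \mathrm{dist}(\psi(x),H),\qquad
\tau_k=2n^2e_k,
\]
where $H$ runs over linear subspaces of $\R^n$. Part (a) below has the form of
the singular value inequalities of \citet{BeckermannTownsend2017}, with
differentiation in the role of their displacement equation. Part (b) is the
maximal volume argument of \citet{Goreinov1997}.

\begin{lemma}\label{l1}
(a) For all $\gamma$, all $m\ge0$ and all integers $s\ge C$, we have
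$e_{dm+s^d}\le e^{-2s}e_m$.\\
(b) If $1\le k\le n$ and $\|\xi\|\le n$, there is $g\in\G_k$ with
$\|f_w-g\|_\infty\le\tau_k$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l1}:} (a) Let $H$ attain $e_m$. We have
$\partial_l\psi=D_l\psi$, where $D_l=\mathrm{diag}(rX_{1l},\ldots,rX_{nl})$ has
norm at most $r$. Let $H'$ be spanned by $D_1^sH,\ldots,D_d^sH$ and by the
values of $\psi$ on the grid $\{0,\frac1{s-1},\ldots,1\}^d$. Then
$\dim H'\le dm+s^d$. Take a unit vector $v\perp H'$ and put $V=v\cdot\psi$. The
function $V$ vanishes on the grid. If $P_H$ is the orthogonal projection on $H$,
then on $\X$
\[
|\partial_l^sV|=|v\cdot D_l^s(\psi-P_H\psi)|\le r^se_m .
\]
Let $I_l$ be Lagrange interpolation in the $l$th coordinate at the $s$ grid
nodes. Its operator norm is at most $2^s$, and
$\|V-I_lV\|_\infty\le\|\partial_l^sV\|_\infty/s!$. Since $I_1\cdots I_dV=0$,
\[
\|V\|_\infty=\Big\|\sum_{l=1}^dI_1\cdots I_{l-1}(V-I_lV)\Big\|_\infty
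\le\frac{d\,(2^dr)^s}{s!}\,e_m\le e^{-2s}e_m .
\]
Taking the supremum over $v$ proves (a).

(b) Let $H$ have dimension $k$ and attain $e_k$, and let the rows of the
$k\times n$ matrix $U$ span $H$. Choose a set $J$ of $k$ columns that maximizes
$|\det U_J|$. By Cramer's rule, the entries of $U_J^{-1}U$ lie in $[-1,1]$. Let
$\xi'$ equal $U_J^{-1}U\xi_*$ on $J$ and zero elsewhere. Then
$\|\xi'\|\le n\|\xi_*\|$ and $\xi_*-\xi'\perp H$. Hence
$|(\xi_*-\xi')\cdot\psi|\le2n^2e_k$ on $\X$, and we take
$g=w_0+e^{-\|x\|^2/\theta}\,\xi'\cdot\psi$. \qed

\medskip
The next lemma is the central one. Its statement does not change when $\gamma$
is multiplied by a constant. The averaging over translations in its proof is
borrowed from work on leverage scores of exponential sums
\citep{ChenPrice2019,Erdelyi2020}.

\begin{lemma}\label{l2}
There are constants $C_0,c_0$ such that, if $C_0\log^dn\le k\le n$ and $e_k>0$,
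then $B=\Leb\{x\in\X:|f_w(x)|\le n^2\tau_k\}$ satisfies
\[
\int\exp(c_0k^{1+1/d}B)\,d\Pi_\gamma\le e .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l2}:} Let $m=\lfloor k/(2d)\rfloor$ and
$s=\lfloor(k/2)^{1/d}\rfloor$. We choose $C_0$ so that $s\ge6\log n$. By Lemma
\ref{l1}(a), $e_k\le e^{-2s}e_m$. By the definition of $e_m$ we can choose
$x_1,\ldots,x_m\in\X$ one after another so that each $\psi(x_i)$ is at distance
at least $e_m$ from the span of the earlier ones.

Fix $u\in[-1,1]^d$. The vector $\psi(x+u)$ is obtained from $\psi(x)$ by a
diagonal matrix that does not depend on $x$ and has entries at least $e^{-dr}$.
So $\psi(x_i+u)$ is at distance at least $e^{-dr}e_m$ from the span of the
$\psi(x_l+u)$ with $l<i$. It follows that, under $\Pi_\gamma$ and given $w_0$
and $f_w(x_l+u)$ for $l<i$, the variable $f_w(x_i+u)$ is normal with standard
deviation at least $ce_m$. The conditional probability that
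$|f_w(x_i+u)|\le n^2\tau_k$ is therefore at most
\[
Cn^4e_k/e_m\le Cn^4e^{-2s}\le e^{-s}/m .
\]
Let $N_u$ be the number of indices $i$ for which this event occurs. Successive
conditioning gives $\int e^{sN_u}d\Pi_\gamma\le(1+1/m)^m\le e$.

Each cube $x_i+[-1,1]^d$ contains $\X$. So the average of $N_u$ over
$u\in[-1,1]^d$ is at least $2^{-d}mB$. Jensen's inequality and Fubini's theorem
give $\int\exp(2^{-d}msB)\,d\Pi_\gamma\le e$, and $ms\ge ck^{1+1/d}$. \qed

\medskip
The other two lemmas concern the classes $\G_k$. The coefficients are unbounded
and the centers are random, so we use a double sample, in the exponential form
found in \citet{Catoni2007}. The truncation of the likelihood ratio follows
\citet{WongShen1995}. Put $\lambda=1/(20\log n)$.

\begin{lemma}\label{l3}
Let $\ell(z,t)$ be nonrandom, measurable, monotone in $t\in\R$, and bounded by
$3\log n$ in absolute value. For $z=(x,y)$ put
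$\ell_{g,\tau}(z)=\ell(z,yg(x)+\tau)$. With probability at least $1-n^{-2}$, for
all $1\le k\le n$, $g\in\G_k$ and $\tau\in\R$,
\[
\sum_{i=1}^n\ell_{g,\tau}(Z_i)\le
n\int\big(\ell_{g,\tau}+4\lambda\ell_{g,\tau}^2\big)\,dP+Ck\log^2n .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l3}:} Rounding $\ell$ up to a multiple of
$1/n$ increases the left side and changes the right side by at most $C$. So we
assume that $\ell$ is rounded and that $|\lambda\ell|\le1/5$. For
$|a|,|b|\le1/5$, put $a'=a+2a^2$ and $b'=b+2b^2$. Then
\begin{equation}\label{swap}
\tfrac12\big(e^{a-b-4b^2}+e^{b-a-4a^2}\big)=e^{-2a^2-2b^2}\cosh(a'-b')\le1,
\end{equation}
because $\cosh(a'-b')\le\exp(a'^2+b'^2)$, $a'^2\le2a^2$ and $b'^2\le2b^2$.

Let $Z_1',\ldots,Z_n'$ be an independent copy of the sample. Let
$\G_k'\supset\G_k$ allow centers from both samples, and put
\[
T_{g,\tau}=\sum_{i=1}^n\big[\lambda\ell_{g,\tau}(Z_i)-\lambda\ell_{g,\tau}(Z_i')
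-4\lambda^2\ell_{g,\tau}(Z_i')^2\big].
\]
There are at most $(2n)^k$ choices of centers. For each of them, the values of
$\ell_{g,\tau}$ at the $2n$ points are determined by the signs of at most
$Cn^2\log n$ affine functions of $k+2$ parameters. So there are at most $n^{Ck}$
different vectors of values. The class $\G_k'$ and the law of the double sample
are unchanged when $Z_i$ and $Z_i'$ are exchanged. Averaging over independent
random exchanges and using \eqref{swap}, we get
$E\sup_{g\in\G_k',\tau}\exp(T_{g,\tau})\le n^{Ck}$. By Jensen's inequality with
respect to the second sample,
\[
E\sup_{g\in\G_k,\,\tau}\exp\Big(\lambda\sum_i\ell_{g,\tau}(Z_i)
-\lambda n\int\big(\ell_{g,\tau}+4\lambda\ell_{g,\tau}^2\big)dP\Big)\le n^{Ck}.
\]
Markov's inequality and a union bound over $k$ finish the proof. \qed

\medskip
For $t\ge0$ we have $\one\{|g|\le t\}=\one\{yg+t\ge0\}-\one\{yg-t>0\}$. Applying
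Lemma \ref{l3} to these two indicators and to their negatives shows that, with
probability at least $1-4n^{-2}$,
\begin{equation}\label{count}
\big|\mu_n(|g|\le t)-\mu(|g|\le t)\big|\le8\lambda+Ck\log^2n/n
\qquad(1\le k\le n,\ g\in\G_k,\ t\ge0).
\end{equation}

\begin{lemma}\label{l4}
Assume (A1). With probability at least $1-Cn^{-2}$, we have $\Ls_0\le n$ and,
whenever $1\le k\le n$, $g\in\G_k$ and $\|f-g\|_\infty\le\tau$,
\[
\frac n2h^2(f)\le\Ls(f)-\Ls_0+Ck\log^2n
+4n\,\one\{\tau>1/n\}\,\mu(|f|\le n^2\tau).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l4}:} Since $Ee^{\Ls_0}\le2^n$, the event
$\Ls_0>n$ has probability at most $(2/e)^n$. With probability at least
$1-2n^{-2}$, all $p_0(Y_i|X_i)\ge n^{-3}$. Let $\ell(z,t)$ be $\log\rho$
truncated to $[-2,3\log n]$, where $\rho=\sigma(t)/p_0(y|x)$. Then
$\Ls_0-\Ls(f)\le\sum_i\ell_{g,\tau}(Z_i)$. We claim that
\begin{equation}\label{elem}
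\ell+\ell^2/8\le\rho-1-\tfrac12(\sqrt\rho-1)^2=\rho/2+\sqrt\rho-3/2 .
\end{equation}
Without truncation this holds because $\rho-1-\log\rho$ is at least
$(\sqrt\rho-1)^2$, and is also at least $\ell^2/4$ when $\ell\ge-2$. Under
truncation from below the left side equals $-3/2$. Under truncation from above
we use that the right side increases with $\rho$.

Put $p=\sigma(yf)$ and $\bar p=\sigma(yf+2\tau)\ge\sigma(yg+\tau)$. Since
$4\lambda\le1/8$, \eqref{elem} gives
\begin{align*}
\int\big(\ell_{g,\tau}+4\lambda\ell_{g,\tau}^2\big)dP
&\le\int\sum_y\big(\bar p/2+\sqrt{\bar pp_0}-3p_0/2\big)d\mu\\
&\le-\tfrac12h^2(f)+2\int\sum_y\big(\sqrt{\bar p}-\sqrt p\big)d\mu .
\end{align*}
The derivative of $\sqrt{\sigma(t)}$ is at most $\frac12e^{-|t|/2}$. Hence
$\sqrt{\bar p}-\sqrt p\le\min(1,\tau)$ everywhere. Where $|f|>n^2\tau$ the
difference is at most $\tau e^{-(n^2-2)\tau/2}\le1/n$. Lemma \ref{l3} now gives
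the result. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t1}:} We work on the event of
Lemma \ref{l4}. When $\|\xi\|\le n$, we apply that lemma with the function $g$
of Lemma \ref{l1}(b). When $\|\xi\|>n$, we use
$\frac n2h^2(f)\le n\le\Ls(f)-\Ls_0+2n$. Thus
\begin{equation}\label{main}
\begin{split}
\frac n2E_qh^2(f)\le{}&E_q\Ls(f)-\Ls_0+Ck\log^2n+2n\,q(\|\xi\|>n)\\
&+4n\,\one\{\tau_k>1/n\}\,E_q\mu(|f|\le n^2\tau_k).
\end{split}
\end{equation}
This step does not use (A2). By \eqref{xi},
$q(\|\xi\|>n)\le2/n+\omega(4\KL/n^2)$, and $n^2\ge k^{1+1/d}$. If $\tau_k>0$,
then the concavity of $\omega$, \eqref{dv} and Lemma \ref{l2} give
\begin{equation}\label{small}
E_q\mu(|f|\le n^2\tau_k)\le\omega(E_qB)\le
\omega\Big(\frac{\KL+1}{c_0k^{1+1/d}}\Big).
\end{equation}
Inserting these two bounds in \eqref{main} proves the theorem. \qed

\medskip
We can now state the consistency result. A Laplace fit makes a \emph{training
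error} at $i$ if $Y_i\hat f(X_i)\le0$.

\begin{theorem}\label{t2}
Assume (A1) and fix $\delta>0$. The following limits hold almost surely as
$n\to\infty$, uniformly over the fits named.
\begin{itemize}
\item[(i)] Under (A2), $E_qh^2(f)\to0$ for admissible exact and variational
fits.
\item[(ii)] Under (A2), $h^2(\hat f)\to0$ for admissible Laplace fits with at
least $\delta n$ training errors.
\item[(iii)] For fits with $\max_j\gamma_j\le\exp(n^{1/(d+1)})$, both limits
hold without (A2) and without the condition on training errors.
\end{itemize}
\end{theorem}

It remains to show that admissible fits do not underfit.

\begin{lemma}\label{l5}
Let $v\in\R^{n+1}$ have $N$ nonzero entries.\\
(a) Stationary exact and variational fits satisfy
$E_q\Ls(f)\le\Ls(f_v)+\frac12\sqrt n\,\|v\|_1$. For stationary Laplace fits the
same bound holds for $\Ls(\hat f)$.\\
(b) For the exact and the variational method,
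$\inf F\le\Ls(f_v)+1+3N\log(n+\|v\|_1)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l5}:} (a) Write
$\partial_j=\partial/\partial w_j$. The heat equation and the substitution
$w_j=\sqrt{\gamma_j}\,\xi_j$ give, respectively,
\[
2\frac{\partial F}{\partial\gamma_j}=E_q\big[\partial_j^2\Lambda-(\partial_j\Lambda)^2\big],
\qquad
2\gamma_j\frac{\partial F}{\partial\gamma_j}=E_q\big[w_j\partial_j\Lambda\big].
\]
In all three cases $\partial_j^2\Lambda\le n/4$. So \eqref{kkt} implies
$|E_q\partial_j\Lambda|\le\frac12\sqrt n$ and
\begin{equation}\label{grad}
E_q\big[\nabla\Lambda(w)\cdot(v-w)\big]\ge-\tfrac12\sqrt n\,\|v\|_1 .
\end{equation}
For an exact fit the claim follows from the convexity of $\Lambda$.

For a variational fit put $m_i=E_qf(X_i)$ and $t_i=f_v(X_i)$. Since $\chi$ is
even and convex, and $|m_i|\le\zeta_i$,
\[
\chi(t_i)\ge\chi(\zeta_i)+W_i\zeta_i(|t_i|-\zeta_i)\ge\chi(\zeta_i)+W_i(m_it_i-\zeta_i^2).
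\]
Hence $\Ls(f_v)-E_q\Lambda\ge\sum_i[W_i(m_it_i-\zeta_i^2)-Y_i(t_i-m_i)/2]$. This
sum is the left side of \eqref{grad}, and $E_q\Ls(f)\le E_q\Lambda$.

For a Laplace fit, $E_q\nabla\Lambda=\nabla\Lambda(\hat w)$ is the gradient of
$\Ls(f_w)$ at $\hat w$. As $\hat w$ is the mode,
$\nabla\Lambda(\hat w)\cdot\hat w=-\sum_j\hat w_j^2/\gamma_j\le0$. The claim
follows from the convexity of $\Ls$.

(b) On the support of $v$ let $\gamma_j=v_j^2+n^{-4}$, and let $q'$ make the
$w_j$ independent $N(v_j,n^{-4})$. Elsewhere let $\gamma_j=w_j=0$. Then
\[
\KL(q'\|\Pi_\gamma)=\tfrac12\sum_j\log(1+n^4v_j^2)\le3N\log(n+\|v\|_1).
\]
Take $\zeta_i^2=E_{q'}f(X_i)^2$, so that
$\zeta_i\le|f_v(X_i)|+\sqrt{n+1}/n^2$. As $|\chi'|\le1/2$, the variational loss
satisfies $E_{q'}\Ls(f)\le E_{q'}\Lambda\le\Ls(f_v)+1$. Now use $q'$ in
\eqref{F}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t2}:} Fix $\epsilon>0$. Truncate
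the true log-odds and approximate the result in $L_1(\mu)$. This gives a
continuous $f^*$ with
$\int\log[p_0(y|x)/\sigma(yf^*(x))]\,dP\le\epsilon$.

The kernels centered in the support of $\mu$ span a dense subspace of the
continuous functions on that support. Indeed, a signed measure $\nu$ on the
support that annihilates them has
$\iint e^{-\|x-z\|^2/\theta}d\nu(x)\,d\nu(z)=0$, so its Fourier transform
vanishes. Almost surely the $X_i$ are dense in the support. Hence there is a
finitely supported $v$, not depending on $n$, with $|f_v-f^*|\le\epsilon$ on the
support. By the strong law, $\limsup(\Ls(f_v)-\Ls_0)/n\le2\epsilon$. Lemma
\ref{l5} now shows that, almost surely and uniformly over admissible fits,
\begin{equation}\label{fit}
E_q\Ls(f)-\Ls_0\le o(n)\ \ \text{(exact, variational)},\qquad
\Ls(\hat f)-\Ls_0\le o(n)\ \ \text{(Laplace)}.
\end{equation}
By the Borel--Cantelli lemma, \eqref{count} and the conclusion of Lemma
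\ref{l4} hold for all large $n$. Take $k=\lceil n^{d/(d+1)}\log n\rceil$ and
recall that $\KL\le n$. Part (i) follows from Theorem \ref{t1} and \eqref{fit}.

For (ii) and (iii) it is enough to show that $\tau_k\le1/n$. For exact and
variational fits we can then use \eqref{main}, \eqref{xi} and \eqref{fit}. For
Laplace fits, \eqref{xi} shows that the mean $\hat w$ has $\|\xi\|^2\le6n$, so
Lemmas \ref{l1}(b) and \ref{l4} apply to $\hat f$.

In case (iii), $e_0\le C\sqrt n\exp(n^{1/(d+1)}/2)$. Lemma \ref{l1}(a) with
$m=0$ and $s=\lfloor k^{1/d}\rfloor\ge n^{1/(d+1)}$ gives $\tau_k\le1/n$.

In case (ii), $\Ls(\hat f)\le E_q\Lambda\le n$, and a training error at $i$
costs at least $|\hat f(X_i)|$. So at least $\delta n/2$ indices satisfy
\begin{equation}\label{rows}
|\hat f(X_i)|\le2/\delta,\qquad W_i\ge e^{-2/\delta}/4 .
\end{equation}
The variance of $f(X_i)$ under $q$ is at most $1/W_i$. By Chebyshev's inequality
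there is $M$, depending only on $\delta$, with $E_q\mu_n(|f|\le M)\ge\delta/4$.
Suppose that $\tau_k>1/n$. Then $M+2\tau_k\le n^2\tau_k$. By Lemma \ref{l1}(b),
\eqref{xi}, \eqref{count} and \eqref{small},
\[
\delta/4\le E_q\mu(|f|\le M+2\tau_k)+o(1)\le E_q\mu(|f|\le n^2\tau_k)+o(1)=o(1).
\]
This is a contradiction for large $n$. \qed

\medskip
Let $\hat p(x)=E_q\sigma(f(x))$ for exact and variational fits, and
$\hat p=\sigma(\hat f)$ for Laplace fits. For every $f$ we have
$\int|\sigma(f)-p_0(1|\cdot)|\,d\mu\le h(f)$. The excess risk of a plug-in rule
is at most twice its $L_1(\mu)$ error. This gives the following corollary.

\begin{corollary}\label{c1}
In each case of Theorem \ref{t2}, almost surely $\hat p\to p_0(1|\cdot)$ in
$L_1(\mu)$, and the error rate of the classifier $\mathrm{sign}(\hat p-1/2)$
converges to the Bayes risk.
\end{corollary}

\section{Relevance Vector Classifier with Noisy Labels}

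We now turn to the case in which the support vector machine keeps a fixed share
of the sample. Noise in the labels forces a good fit to be bounded on a set of
positive measure, and this makes Lemma \ref{l2} much more effective.

\medskip\noindent\textbf{Further conditions:}\\
\textbf{(A3)} The Bayes risk is positive.\\
\textbf{(A4)} The density of $\mu$ is bounded.

\begin{theorem}\label{t3}
Assume (A1)--(A3). Almost surely, for all large $n$, every admissible exact or
variational fit satisfies
\[
nE_qh^2(f)+\KL\le2(F-\Ls_0)+C\log^{2d+2}n .
\]
Moreover, the variational objective attains its minimum.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{t3}:} By (A3) there is $\kappa>0$ such
that $\min_yp_0(y|x)\ge\kappa$ on a set of $\mu$-measure at least $\kappa$.
Choose $M$ with $\sigma(-M)\le\kappa/4$. At a point of this set where $|f|>M$,
the integrand of $h^2(f)$ is at least $\kappa/4$. So
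$\mu(|f|\le M)\ge\kappa-4h^2(f)/\kappa$, and Theorem \ref{t2}(i) gives
\begin{equation}\label{bounded}
E_q\mu(|f|\le M)\ge\kappa/2 .
\end{equation}
Choose $t_0>0$ with $\omega(t_0)<\kappa/2$. Let $k$ be the least integer with
$k\ge C_0\log^dn$ and $\KL+1\le t_0c_0k^{1+1/d}$. Then
$k\le C(\KL^{d/(d+1)}+\log^dn)\le n$. If $\tau_k>1/n$, then $n^2\tau_k\ge M$,
and \eqref{small} contradicts \eqref{bounded}. Hence $\tau_k\le1/n$. By
\eqref{main} and \eqref{xi},
\[
\frac n2E_qh^2(f)\le E_q\Ls(f)-\Ls_0+C\big(\KL^{d/(d+1)}+\log^dn\big)\log^2n .
\]
By Young's inequality the last term is at most $\KL/2+C\log^{2d+2}n$. Since
$E_q\Ls(f)\le F-\KL$, the first claim follows.

For the second, let $\bar\gamma=\max_j\gamma_j$ and suppose that $\bar\gamma>1$.
Under $\Pi_\gamma$, each $f(x)$ with $x\in\X$ has variance at least
$c\bar\gamma$. So the prior mean of $\mu(|f|\le M)$ is at most
$C\bar\gamma^{-1/2}$. Then $G=\frac12(\log\bar\gamma)\,\mu(|f|\le M)$ satisfies
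$\int e^Gd\Pi_\gamma\le C$ by convexity. From \eqref{dv} and \eqref{bounded} we
get $\log\bar\gamma\le Cn$. Thus $\gamma$ stays bounded along a minimizing
sequence. Replacing $\zeta_i^2$ by $E_qf(X_i)^2$ does not increase $F$, and it
makes $\zeta$ bounded by \eqref{xi}. As $F$ is continuous, the minimum is
attained. \qed

\medskip
In particular, stable admissible variational fits exist. The next theorem counts
the variances that are not exactly zero.

\begin{theorem}\label{t4}
Assume (A1)--(A4) and fix $\delta>0$. Consider the stable admissible variational
fits, and the stable admissible Laplace fits with at least $\delta n$ training
errors. Almost surely, for all large $n$, each of them has at most
\[
C(1+\KL)^{d/(d+1)}\log^dn=O\big(n^{d/(d+1)}\log^dn\big)
\]
relevance vectors.
\end{theorem}

We need some facts about polynomials. Let $\Pol_s$ be the space of polynomials
of degree at most $s$ on $\R^d$. For $\pi\in\Pol_s$, the symbols $\|\pi\|$ and
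$\|\pi\|_1$ denote norms of the coefficient vector. Lagrange interpolation on a
regular grid gives $\|\pi\|_1\le C^s\|\pi\|_\infty$. The Remez inequality of
\citet{BrudnyiGanzburg1973} states that, for measurable $E\subset\X$,
\begin{equation}\label{remez}
\|\pi\|_\infty\le\big(4d/\Leb(E)\big)^s\sup_E|\pi| .
\end{equation}
For $b\in\R^n$ put
\[
g_b=\sum_{j=1}^nb_je^{\|X_j\|^2/\theta}\phi_j,\qquad
\nu_b(\pi)=\sum_{j=1}^nb_j\pi(X_j),\qquad
\pi_{b,t}(x)=\sum_{|\alpha|\le t}\frac{r^{|\alpha|}}{\alpha!}
\Big(\sum_{j=1}^nb_jX_j^\alpha\Big)x^\alpha .
\]
Taylor's formula for $e^{rX_j\cdot x}$ gives, for $t\ge1$,
\begin{equation}\label{taylor}
\big\|e^{\|x\|^2/\theta}g_b-\pi_{b,t}\big\|_\infty\le C^t\|b\|_1/t! .
\end{equation}

\begin{lemma}\label{l6}
Assume (A1), (A2) and (A4). There is a constant $C_1$ such that the following
hold with probability at least $1-Cn^{-2}$. Any two of $X_1,\ldots,X_n$ differ
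by at least $n^{-4}$ in some coordinate. For every $s\ge1$, every
$\pi\in\Pol_s$ and every $I\subset\{1,\ldots,n\}$ with $|I|\ge C_1s^d\log n$,
\[
\|\pi\|_1\le(Cn/|I|)^s\max_{i\in I}|\pi(X_i)| .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l6}:} The first claim is a union bound. The
sets $E=\{x\in\X:|\pi(x)|\le t\}$ with $\pi\in\Pol_s$ form a class of VC
dimension at most $Cs^d$. By the relative deviation inequality of Vapnik and
Chervonenkis \citep[Section 5]{Boucheron2005}, with probability at least
$1-n^{-3}$ they all satisfy $\mu_n(E)\le2\mu(E)+Cs^d\log n/n$. Take a union
bound over $s\le n$, and let $t=\max_{i\in I}|\pi(X_i)|$. If $C_1$ is large,
then $\mu(E)\ge|I|/(4n)$, so $\Leb(E)\ge c|I|/n$. Now apply \eqref{remez}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t4}:} The proof has three steps.

\medskip\noindent\emph{Step 1: the working regression.} There is a set $I_0$ of
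at least $cn$ indices with $W_i\ge c$. For Laplace fits this is \eqref{rows}.
For variational fits, the proof of Theorem \ref{t3} gives $\tau_k\le1/n$ for
some $k\le Cn^{d/(d+1)}$. Then \eqref{bounded}, \eqref{count}, \eqref{xi} and
Lemma \ref{l1}(b) give $E_q\mu_n(|f|\le M+2)\ge\kappa/3$. So at least
$\kappa n/6$ indices have $q(|f(X_i)|\le M+2)\ge\kappa/6$. Since $f(X_i)$ is
normal under $q$, these indices have $\zeta_i^2=E_qf(X_i)^2\le C$, and hence
$W_i\ge c$.

We identify a function with the vector of its values at $X_1,\ldots,X_n$. Let
$\Phi=(\phi_0,\ldots,\phi_n)$, $W=\mathrm{diag}(W_i)$ and
\[
\Sigma=W^{-1}+\Phi\Gamma\Phi^T,\qquad A=W^{1/2}\Sigma W^{1/2},\qquad
|g|_\Sigma^2=g^T\Sigma^{-1}g\le n\|g\|_\infty^2 .
\]
As $\Lambda$ is quadratic, there is a vector $\tilde y$ such that
$2F=\log\det\Sigma+\tilde y^T\Sigma^{-1}\tilde y$, up to a term free of
$\gamma$. If $\gamma_j>0$, differentiating the prior density gives
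$2\gamma_j\,\partial F/\partial\gamma_j=1-E_q\xi_j^2$, so $E_q\xi_j^2=1$. The
formula for the divergence between two normal laws then reduces to
$2\KL=\log\det A$.

Let $s$ be the least positive integer with $s^{d+1}>2(d+1)!\,\KL$, and put
\[
N_0=\Big\lceil\frac{\dim\Pol_{s-1}}{d+1}\Big\rceil,\qquad
t=\lceil s\log n\rceil,\qquad \Delta=n^{-C_2s},
\]
where $C_2$ is chosen below. We have $s\le C(1+\KL)^{1/(d+1)}$ and
$N_0\ge s^d/(d+1)!>2\KL/s$. All eigenvalues of $A$ are at least one, so fewer
than $N_0$ of them exceed $e^s$. Note also that $C^t=n^{O(s)}$, whereas
$t!\ge n^{Ls}$ for every fixed $L$ and all large $n$.

\medskip\noindent\emph{Step 2: few pairs of kernels are nearly dependent.} Call
a pair of distinct indices in $\{1,\ldots,n\}$ \emph{degenerate} if it supports
a vector $b$ with $\|b\|_1=1$ and $|g_b|_\Sigma\le\Delta$. Take a maximal family
of disjoint degenerate pairs, with vectors $b^1,\ldots,b^N$. We claim that
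$N<C_1s^d\log n$. Suppose not, and consider the linear map
$T\pi=(\nu_{b^p}(\pi))_{p\le N}$ on $\Pol_s$.

We first show that $T$ has at least $N_0$ singular values greater than
$n^{-7s}$. Otherwise $\|T\pi\|\le n^{-7s}\|\pi\|$ on a subspace of codimension
at most $N_0-1$. As $(d+1)(N_0-1)<\dim\Pol_{s-1}$, there is $\pi\in\Pol_{s-1}$
with $\|\pi\|=1$ such that $\pi,x_1\pi,\ldots,x_d\pi$ all lie in that subspace.
Write the $p$th pair as $\{j,l\}$ with $|b^p_j|\ge1/2$, and choose a coordinate
$m$ with $|X_{jm}-X_{lm}|\ge n^{-4}$. Then
\[
\big|b^p_j(X_{jm}-X_{lm})\pi(X_j)\big|=\big|\nu_{b^p}\big((x_m-X_{lm})\pi\big)\big|
\le2n^{-7s}.
\]
So $|\pi|\le4n^{4-7s}$ at $N$ sample points. Lemma \ref{l6} gives
$1\le4(Cn)^sn^{4-7s}$, which is false.

There is therefore an $N_0$-dimensional space of vectors $a\in\R^N$ with
$\|T^Ta\|\ge n^{-7s}\|a\|$. In it we choose a unit vector $a$ such that, for
$b=\sum_pa_pb^p$, the vector $W^{1/2}g_b$ is orthogonal to all eigenvectors of
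$A$ with eigenvalue above $e^s$. Then $\|b\|_1\le\sqrt n$ and
\[
\|W^{1/2}g_b\|\le e^{s/2}|g_b|_\Sigma\le e^{s/2}\sqrt n\,\Delta .
\]
The entries of $T^Ta$ are the moments $\sum_jb_jX_j^\alpha$ with
$|\alpha|\le s$. One of them is at least $n^{-7s-1}$ in absolute value, so
$\|\pi_{b,t}\|_1\ge n^{-9s}$. On the other hand $|I_0|\ge C_1t^d\log n$. By
Lemma \ref{l6} and \eqref{taylor},
\[
\|\pi_{b,t}\|_1\le C^t\max_{i\in I_0}|\pi_{b,t}(X_i)|
\le C^t\sqrt n\,\big(e^{s/2}\Delta+1/t!\big).
\]
For a large constant $C_2$ the right side is less than $n^{-9s}$. This proves
the claim.

\medskip\noindent\emph{Step 3: the second order condition.} Let $J$ be the set
of $j\ge1$ with $\gamma_j>0$ that belong to none of the $N$ pairs. By
maximality, no pair in $J$ is degenerate. Suppose that $|J|>\dim\Pol_t+1$.

Put $S_{jl}=\phi_j^T\Sigma^{-1}\phi_l$ and $Q_j=\phi_j^T\Sigma^{-1}\tilde y$, in
the notation of \citet{FaulTipping2002}. The gradient of $2F$ in $\gamma$ has
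entries $S_{jj}-Q_j^2$, and its Hessian has entries $2Q_jQ_lS_{jl}-S_{jl}^2$. On
$J$ the gradient vanishes and the Hessian is positive semidefinite. Hence
$c\Delta^2\le Q_j^2=S_{jj}\le n$ for $j\in J$, and
$R=(S_{jl}/(Q_jQ_l))_{j,l\in J}$ is a correlation matrix. For $j\ne l$,
\[
1-R_{jl}=\tfrac12|\phi_j/Q_j-\phi_l/Q_l|_\Sigma^2\ge\Delta_1:=c\Delta^2/n .
\]
Dividing the Hessian entries by $Q_j^2Q_l^2$ shows that the numbers
$1-(1-R_{jl})^2$ also form a correlation matrix. Write them as $u_j\cdot u_l$
with unit vectors $u_j$. Then $1-R_{jl}=\|u_j-u_l\|/\sqrt2$.

We now bound this distance matrix, as \citet{Ball1992} did with sharper
constants. Let $a\in\R^J$ be a unit vector with $\sum_ja_j=0$. For real numbers
$y_j$ with smallest gap $\eta$,
\[
-\sum_{j,l}a_ja_l|y_j-y_l|=2\int\Big(\sum_{j:\,y_j\le y}a_j\Big)^2dy\ge\eta/2,
\]
because each $a_j$ is a difference of two consecutive partial sums. Apply this
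to $y_j=G\cdot u_j$ with a standard normal vector $G$. Then
$E|y_j-y_l|=\sqrt{2/\pi}\,\|u_j-u_l\|$, and a union bound shows that
$\eta\ge\Delta_1/n^2$ with probability at least $1/2$. Therefore
\begin{equation}\label{ball}
a^TRa=-\sum_{j,l}a_ja_l(1-R_{jl})\ge c\Delta^2n^{-3}.
\end{equation}
Since $|J|>\dim\Pol_t+1$, we can choose $a$ so that, in addition,
$b_j=a_je^{-\|X_j\|^2/\theta}/Q_j$ has $\pi_{b,t}=0$. By \eqref{taylor},
\[
a^TRa=|g_b|_\Sigma^2\le n^2\Delta^{-2}(C^t/t!)^2,
\]
which contradicts \eqref{ball} for large $n$. So the number of relevance vectors
is at most $2N+\dim\Pol_t+1\le Cs^d\log^dn$. \qed

\medskip
Theorems \ref{t3} and \ref{t4} give rates when the true log-odds
$f_0=\log[p_0(1|\cdot)/p_0(-1|\cdot)]$ are smooth. The fitting methods do not
use the smoothness.

\begin{corollary}\label{c2}
Assume (A1), (A2) and (A4). Almost surely, for all large $n$, the following hold
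for every exact or variational fit with $F\le\inf F+1$.
\begin{itemize}
\item[(i)] If $f_0$ is H\"older of order $\beta>0$ on $\X$, then
$E_qh^2(f)\le Cn^{-2\beta/(2\beta+d+1)}\log n$.
\item[(ii)] If $f_0$ is analytic in a neighborhood of $\X$, then
$E_qh^2(f)\le Cn^{-1}\log^{2d+2}n$.
\end{itemize}
A minimizer of the variational objective has at most
$Cn^{d/(2\beta+d+1)}\log^{d+1}n$ relevance vectors in case (i), and at most
$C\log^{3d}n$ in case (ii).
\end{corollary}

\noindent\textbf{Proof of Corollary \ref{c2}:} Condition (A3) holds because
$f_0$ is bounded. By the theorems of Jackson and Bernstein there is
$\pi^*\in\Pol_s$ such that $f^*=e^{-\|x\|^2/\theta}\pi^*$ satisfies
$\|f^*-f_0\|_\infty\le\epsilon_s$. Here $\epsilon_s=Cs^{-\beta}$ in case (i) and
$\epsilon_s=Ce^{-cs}$ in case (ii). In case (i) take
$s=\lceil n^{1/(2\beta+d+1)}\rceil$. In case (ii) take
$s=\lceil C\log n\rceil$, with $C\ge1$ so large that $\epsilon_s\le1/n$. The
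score has conditional mean zero and the loss has second derivative at most
$1/4$. So Hoeffding's inequality gives
$\Ls(f^*)-\Ls_0\le C(n\epsilon_s^2+\log n)$ with probability at least
$1-n^{-2}$.

Consider the linear functional on $\Pol_{2s}$ that sends $x^\alpha$ to
$\alpha!\,r^{-|\alpha|}\pi^*_\alpha$, where the $\pi^*_\alpha$ are the
coefficients of $\pi^*$. By Lemma \ref{l6}, its value at $\pi$ is at most
$C^ss!\max_i|\pi(X_i)|$. By duality it equals $\nu_b$ for some $b$ with
$\|b\|_1\le C^ss!$. By Carath\'eodory's theorem we may assume that $b$ has at
most $Cs^d$ nonzero entries. Then $\pi_{b,2s}=\pi^*$, and \eqref{taylor} gives
$\|g_b-f^*\|_\infty\le C^ss!/(2s)!\le1/n$. Lemma \ref{l5}(b) yields
\[
\inf F-\Ls_0\le C\big(n\epsilon_s^2+s^{d+1}\log n\big).
\]
Theorem \ref{t3} now bounds both $E_qh^2(f)$ and $\KL$. A minimizer of the
variational objective is stable and admissible, so Theorem \ref{t4} applies to
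it. \qed

\begin{remark}\label{sharp}
Under (A1)--(A4) the exponent in Theorem \ref{t1} is sharp. Let
$s=d\lceil n^{1/d}\rceil$, so that $\dim\Pol_s\ge n$. For each $i$ choose
$\pi_i\in\Pol_s$, independently of $X_i$, with $\|\pi_i\|_\infty=1$ and
$\pi_i(X_j)=0$ for $j\ne i$. By \eqref{remez}, all $|\pi_i(X_i)|\ge n^{-3s}$
with probability at least $1-Cn^{-2}$. In the reproducing kernel Hilbert space,
$e^{-\|x\|^2/\theta}x^\alpha$ has squared norm $\alpha!\,r^{-|\alpha|}$
\citep{SteinwartHushScovel2006}. So some function of norm at most $n^{Cs}$
equals one at $X_i$ and vanishes at the other sample points. Hence the kernel
matrix $K=(\phi_j(X_i))_{i,j\ge1}$ has $(K^{-1})_{ii}\le n^{Cs}$. The weights
$v=nK^{-1}(Y_1,\ldots,Y_n)^T$, with $v_0=0$, give $\Ls(f_v)\le1$. The
distribution $q'$ in the proof of Lemma \ref{l5}(b) then has $E_{q'}\Ls(f)\le2$
and divergence at most $Cn^{1+1/d}\log n$. Since $\Ls_0/n$ has a positive limit,
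no remainder of order $o(n)$ is possible at this level of divergence.
\end{remark}

\section{Discussion}

For fixed variances the RVM is a Gaussian process classifier.
\citet{GhosalRoy2006} proved posterior consistency for such classifiers.
\citet{VaartZanten2009} obtained nearly minimax rates by putting a prior on the
bandwidth of a stationary process. In those results the covariance has very few
free parameters. In the RVM it has $n+1$, and they range over an unbounded set.
Theorem \ref{t3} shows that, with noisy labels, this freedom costs only a power
of $\log n$. The reason is Lemma \ref{l2}. A prior that needs $k$ kernels to be
approximated pays about $k^{1+1/d}$ in log evidence to keep $f$ bounded where
the labels are noisy. By Lemma \ref{l4}, it gains at most a multiple of
$k\log^2n$ by fitting the noise.

The exponent in Corollary \ref{c2}(i) has $d+1$ where the minimax exponent has
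$d$. We have kept the bandwidth fixed, and we do not claim a minimax rate. A
bandwidth that decreases with $n$ would call for a local version of Lemma
\ref{l2}.

Three further questions are not settled here. For designs without a density, we
proved consistency only under the bound on the variances in Theorem
\ref{t2}(iii). For the Laplace scheme, we have not excluded fixed points that
violate this bound and classify almost all training points correctly, and we do
not claim that its iteration converges. Finally, our count of relevance vectors
uses a quadratic working loss, so it does not cover the exact evidence.

\end{document}
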